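\documentclass[11pt]{amsart}
\usepackage[margin=2.8cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\diff}{\,\mathrm d}
\newcommand{\step}[1]{\medskip\noindent\emph{#1}}
\DeclareMathOperator{\Lip}{Lip}

\begin{document}

\title{Generic non-uniqueness of equilibria in optimal-exit mean field games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Dweik and Mazanti asked whether congestion avoidance can make the equilibrium of a first-order optimal-exit mean field game unique. In this game, agents leave a compact domain $\Omega$ at a speed bounded by $V(\chi*\rho_t)$ and minimize their exit time plus an exit cost. We take $V$ positive and $C^1$ with $V'<0$, and $\chi$ even, nonnegative and $C^1$ with $\chi(0)>0$. Exit costs have Lipschitz constant below $1/V(0)$, and agents are removed when they exit. In every $C^1$ domain of dimension at least two we prove a dichotomy. If $\chi$ is constant on $\Omega-\Omega$, every exit cost and every initial density give exactly one equilibrium. Otherwise, a Baire-generic exit cost and initial density in $C^1\times L^1$ give uncountably many. The second case contains the Gaussian kernel, however weak the interaction.

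We also treat the game without exit cost. For any radially non-increasing kernel with enough decay, we construct a spherical shell (an interval in dimension one), a total mass, and a smooth initial density with two equilibria. One of them is slower for every agent, by any prescribed factor below $\sup_{s>0}V(s)/V(2s)$.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Mean field games (MFGs) were introduced by Lasry and Lions \cite{LL} and by Huang, Malham\'e, and Caines \cite{HMC} to describe Nash equilibria in a continuum of identical agents. Much of the theory rests on a principle from \cite{LL}: if the coupling between agents is monotone, which expresses that they dislike crowds, then the equilibrium is unique. Other sufficient conditions are compared in \cite{GM}. Without monotonicity there may be several equilibria \cite{BF}, even for open sets of games \cite{BN}.

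This paper concerns the model of crowd motion proposed by Mazanti and Santambrogio \cite{MS} and extended by Dweik and Mazanti \cite{DM}. Agents move in a compact domain $\Omega\subset\R^d$. Each of them minimizes the time needed to reach $\partial\Omega$ plus a cost $g$ paid at the exit point. Congestion acts as a speed limit $|\gamma'(t)|\le k(\mu_t,\gamma(t))$, the main example being
\begin{equation}\label{conv}
k(\mu,x)=V\Bigl(\int_\Omega\chi(x-z)\diff\mu(z)\Bigr)
\end{equation}
with $V$ decreasing. Here $\mu_t$ is the distribution of the agents who are still inside, multiplied by a weight $\psi$. When $\psi\equiv1$, an agent counts fully until the moment of exit. This is the model of \cite[Section 4.3]{DM}. Weights that vanish on $\partial\Omega$ give the continuous models of \cite{MS} and \cite[Section 4.1]{DM}.

Existence of equilibria is by now known in great generality \cite{MS,DM,SM1,SM2,Maz}, and there is a second-order version of the model \cite{DMS}. Uniqueness is much less understood. The counterexample of \cite[Remark 7.1]{MS} has no interaction: it places a Dirac mass halfway between two exits, and it disappears when this mass is replaced by a density. In \cite[Remark 4.9]{DM}, Dweik and Mazanti ask whether a suitable assumption of congestion avoidance could play the role of Lasry--Lions monotonicity. To our knowledge this question has remained open.

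We answer it completely for \eqref{conv} with $\psi\equiv1$ and $d\ge2$, when $V$ and $\chi$ are $C^1$, $V>0$, $V'<0$, $\chi$ is even and nonnegative, and $\chi(0)>0$. Our main result, Theorem \ref{dichotomy}, says that every $C^1$ domain falls into one of two cases.
\begin{itemize}
\item The kernel is constant on $\Omega-\Omega$, so that agents feel how many others remain but not where they are. Then the equilibrium is unique for every exit cost and every initial density.
\item The kernel is not constant on $\Omega-\Omega$. Then the pairs $(g,\rho_0)$ with a unique equilibrium are nowhere dense in $C^1\times L^1$, and a generic pair has uncountably many equilibria.
\end{itemize}
Exit costs are always subject to the usual condition that their Lipschitz constant is less than the inverse of the top speed. Thus positive definiteness of $\chi$, weakness of the interaction, and convexity or smallness of $\Omega$ do not give uniqueness, separately or together.

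The second case is an instance of Theorem \ref{generic}, which holds for differentiable speed laws $k$ that need not be convolutions. Apart from sign conditions, it only requires that the derivative of $k$ in the measure is not a kernel of rank one on some component of the boundary. Strict Lasry--Lions monotonicity, in differential form, implies this. Theorem \ref{generic} also gives smooth data with arbitrarily many equilibria when $\psi$ is a sufficiently thin cut-off.

These equilibria are created by small groups near the boundary, and they use the exit cost. Our second result, Theorem \ref{ranked}, shows that non-uniqueness also occurs on a large scale, with $g=0$, in every dimension, and with a cut-off profile given in advance. For a radially non-increasing kernel with enough decay, we choose a spherical shell, a total mass, and a smooth density with two equilibria. Every exit time in the first exceeds $\Lambda$ times every exit time in the second, where $\Lambda$ is any given number below $\sup_{s>0}V(s)/V(2s)$. For $V(s)=e^{-s}$ this supremum is infinite.

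The mechanism of Theorem \ref{generic} comes from a feature isolated in \cite{DM}. Exits make the speed increase suddenly, and \cite{DM} shows that this does not harm the semi-concavity of the value function. It does harm uniqueness. An agent who leaves just after a third group cares about everything that delays that group, whereas an agent who leaves just before it does not. Two almost identical groups then rank the same congestion in opposite orders.

Related phenomena are known on traffic networks, where costs that depend on the user can destroy uniqueness \cite{Mil}, dynamic route costs need not be monotone \cite{MoS}, and dynamic equilibria can be multiple \cite{Iryo}. The case of a constant kernel is a version of the bathtub model of traffic \cite{Fos,Jin}. We borrow from that literature the use of travelled distance as the time variable, and then apply the argument of \cite{LL}. The Lagrangian fixed-point scheme follows \cite{CC,MS,DM}.

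Section \ref{sec:not} fixes notation and Section \ref{sec:ocp} treats the control problem of a single agent. Section \ref{sec:mfg} is devoted to the game. It contains existence (Section \ref{sec:ex}), the two halves of the dichotomy (Sections \ref{sec:un} and \ref{sec:gen}), and the game without exit cost (Section \ref{sec:rank}).

\section{Notations and definitions}\label{sec:not}

We write $\R^+=[0,+\infty)$ and $s_+=\max(s,0)$. The set $\Omega\subset\R^d$ is the closure of a bounded connected open set $\mathring\Omega$ with $C^1$ boundary, and $\mathbf d(x)$ is the distance from $x$ to $\partial\Omega$. Lipschitz constants refer to the Euclidean distance, and $C^1(\partial\Omega)$ carries the norm $\sup|g|+\Lip(g)$. A \emph{weight} is a continuous function $\psi:\Omega\to[0,1]$. We let $\Psi_\eps$ be the set of weights equal to $1$ on $\{\mathbf d\ge\eps\}$. It contains the constant $1$.

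The set $\mathcal M_1(\Omega)$ of nonnegative measures of mass at most one is compact and metrizable for weak convergence. We write $\mathcal P(X)$ for the probability measures on $X$, and we identify absolutely continuous measures with their densities. A set is \emph{residual} if it contains a countable intersection of dense open sets.

We fix constants $0<k_{\min}\le k_{\max}$ and $L>0$. Let $\Gamma$ be the compact space of $k_{\max}$-Lipschitz curves $\gamma:\R^+\to\Omega$, with locally uniform convergence. We set $e_t(\gamma)=\gamma(t)$ and $\tau_\gamma=\inf\{t\ge0:\gamma(t)\in\partial\Omega\}$.

\section{Exit-time optimal control problem}\label{sec:ocp}

The speed limit felt by an agent may jump when others leave, so we allow it to be merely measurable in time.

\subsection{Definition, existence, and first properties}

A \emph{speed} is a Borel function $a:\R^+\times\R^d\to[k_{\min},k_{\max}]$ that is $L$-Lipschitz in the second variable. An \emph{exit cost} is a function $g:\partial\Omega\to\R$ with
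\begin{equation}\tag{H1}\label{H1}
\Lip(g)<1/k_{\max}.
\end{equation}
A curve $\gamma\in\Gamma$ is \emph{$a$-admissible} if $\tau_\gamma<\infty$, $|\gamma'(t)|\le a(t,\gamma(t))$ almost everywhere, and $\gamma$ is constant after $\tau_\gamma$. It is \emph{$(a,g)$-optimal} if it minimizes
\[
J_g(\gamma)=\tau_\gamma+g(\gamma(\tau_\gamma))
\]
among the $a$-admissible curves with the same initial point. The following facts are standard; compare \cite[Section 3.1]{DM}.

\begin{lemma}\label{basic}
Let $a$ be a speed and let $\Lip(g)\le\lambda<1/k_{\max}$.
\begin{enumerate}
\item[(a)] Let $\beta:[0,t]\to\R^d$ be Lipschitz, with $|\beta'|\le a(\cdot,\beta)$, $\beta(0)\in\Omega$, and $\beta(t)\in\partial\Omega$. Stopping $\beta$ at its first visit to $\partial\Omega$ gives an admissible curve of cost at most $t+g(\beta(t))$. The inequality is strict if this visit occurs before $t$.
\item[(b)] Every point of $\Omega$ is the initial point of an optimal curve.
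\item[(c)] If $\gamma$ is optimal and $t\le\tau_\gamma$, then $\tau_\gamma-t\le C_\lambda\mathbf d(\gamma(t))$, where $C_\lambda=(k_{\min}^{-1}+\lambda)/(1-\lambda k_{\max})$.
\end{enumerate}
\end{lemma}

\begin{proof}
Between two visits to $\partial\Omega$ at times $s<t$, the exit cost changes by at most $\lambda k_{\max}(t-s)<t-s$. This gives (a). Along a subsequence of a minimizing sequence, the curves and their exit times converge. The constraint $|\gamma(t)-\gamma(s)|\le\int_s^ta(r,\gamma(r))\diff r$ passes to the limit, and (a) gives (b). For (c), follow $\gamma$ up to time $t$ and then go to a nearest boundary point at speed $k_{\min}$. Optimality yields
\[
\tau_\gamma-t\le k_{\min}^{-1}\mathbf d(\gamma(t))+\lambda\bigl(\mathbf d(\gamma(t))+k_{\max}(\tau_\gamma-t)\bigr).\qedhere
\]
\end{proof}

Exit times are not continuous on $\Gamma$, but they are continuous along optimal curves.

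\begin{proposition}\label{stab}
Let $a_n,a$ be speeds with $\sup_\Omega|a_n(t,\cdot)-a(t,\cdot)|\to0$ for almost every $t$. If $\gamma_n$ is $(a_n,g)$-optimal and $\gamma_n\to\gamma$, then $\gamma$ is $(a,g)$-optimal and $\tau_{\gamma_n}\to\tau_\gamma$.
\end{proposition}

\begin{proof}
The exit times are bounded, so we may assume $\tau_{\gamma_n}\to\bar\tau$. Then $|\gamma'|\le a(\cdot,\gamma)$, $\gamma(\bar\tau)\in\partial\Omega$, and $\gamma$ is constant after $\bar\tau$.

Let $\beta$ be $a$-admissible with $\beta(0)=\gamma(0)$, and write $\beta'=a(\cdot,\beta)u$ with $|u|\le1$. Solve $\beta_n'=a_n(\cdot,\beta_n)u$ with $\beta_n(0)=\gamma_n(0)$. By Gronwall's inequality, $\beta_n(\tau_\beta)\to\beta(\tau_\beta)$. Joining these two points at speed $k_{\min}$ and using Lemma \ref{basic}(a), we get $J_g(\gamma_n)\le J_g(\beta)+o(1)$. Hence $\bar\tau+g(\gamma(\bar\tau))\le J_g(\beta)$ for all such $\beta$. The strict inequality in Lemma \ref{basic}(a) now forces $\bar\tau=\tau_\gamma$, and $\gamma$ is optimal.
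\end{proof}

\subsection{Speeds that do not depend on the position}

For a Borel function $a:\R^+\to[k_{\min},k_{\max}]$, let $S_a$ be the inverse of $t\mapsto\int_0^ta$. Thus $S_a(\ell)$ is the time needed to walk a length $\ell$, and $S_a'=1/a(S_a)$ almost everywhere.

\begin{proposition}\label{flat}
Suppose that $a(t,x)=a(t)$ for $x\in\Omega$. Then optimal curves are segments run at full speed, and the optimal cost from $x$ is
\[
\varphi(x)=\min_{z\in\partial\Omega}\bigl[S_a(|x-z|)+g(z)\bigr].
\]
For almost every $x\in\Omega$ the optimal curve from $x$ is unique.
\end{proposition}

\begin{proof}
Reaching $z$ takes at least the time $S_a(|x-z|)$, with equality only for the segment run at full speed. By \eqref{H1}, the segment to a minimizing $z$ does not meet $\partial\Omega$ earlier. This proves the first two claims.

The function $\varphi$ is Lipschitz. Let $x\in\mathring\Omega$ be a point of differentiability, let $z$ be a minimizer, and set $u=(z-x)/|z-x|$. We have $\varphi(x')\le S_a(|x'-z|)+g(z)$, with equality at $x'=x$. Moving $x'$ orthogonally to $u$ shows that $\nabla\varphi(x)$ is parallel to $u$. Moving it along $u$ shows that $\nabla\varphi(x)\cdot u\le-1/k_{\max}$. So $\nabla\varphi(x)$ determines $u$, and hence the curve.
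\end{proof}

\section{Optimal-exit mean field games}\label{sec:mfg}

Throughout this section the speed law satisfies
\begin{equation}\tag{H2}\label{H2}
k:\mathcal M_1(\Omega)\times\R^d\to[k_{\min},k_{\max}]\text{ is continuous and $L$-Lipschitz in }x.
\end{equation}
Given a weight $\psi$ and $\eta\in\mathcal P(\Gamma)$, we set
\[
\rho^\eta_t=(e_t)_\#\eta,\qquad\mu_t^\eta=\psi\,\mathbf 1_{\mathring\Omega}\,\rho_t^\eta,\qquad a_\eta(t,x)=k(\mu_t^\eta,x).
\]

\begin{definition}
A \emph{plan} for $\rho_0\in\mathcal P(\Omega)$ is a measure $\eta\in\mathcal P(\Gamma)$ with $\rho_0^\eta=\rho_0$. It is an \emph{equilibrium} for $(g,\rho_0)$ if $\eta$-almost every curve is $(a_\eta,g)$-optimal.
\end{definition}

Optimal curves form a closed set by Proposition \ref{stab}, so this agrees with \cite[Definition 4.3]{DM}.

\subsection{Existence of equilibria}\label{sec:ex}

We need an existence result in which different agents may have different exit costs. With one population and $\psi\equiv1$, it also removes the $L^p$ assumption from the existence part of \cite[Theorem 4.18]{DM}.

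\begin{proposition}\label{exist}
Let $\psi$ be a weight. Let $\rho_0=\sum_j\rho^j\in\mathcal P(\Omega)$ be a finite or countable sum of nonnegative measures, and let $g_j$ be exit costs. There is a plan $\eta=\sum_j\eta^j$ such that $(e_0)_\#\eta^j=\rho^j$ and $\eta^j$-almost every curve is $(a_\eta,g_j)$-optimal.
\end{proposition}

\begin{proof}
We treat the exit time as an independent variable. Let $T_j$ be the bound on optimal exit times that Lemma \ref{basic}(c) gives for $g_j$. Let $\mathcal K_j$ be the set of nonnegative measures on $\Gamma\times[0,T_j]$ whose image by $(\gamma,T)\mapsto\gamma(0)$ is $\rho^j$. The product $\mathcal K=\prod_j\mathcal K_j$ is convex, compact, and metrizable. For $\pi=(\pi^j)\in\mathcal K$, define
\[
\mu_t^\pi=\sum_j\int\psi(\gamma(t))\mathbf 1_{\{t<T\}}\,\delta_{\gamma(t)}\diff\pi^j(\gamma,T),\qquad a_\pi(t,x)=k(\mu_t^\pi,x).
\]
If $\pi_n\to\pi$, then $\mu_t^{\pi_n}\to\mu_t^\pi$ unless $t$ is an atom of the law of $T$ under some $\pi^j$. Hence $a_{\pi_n}\to a_\pi$ in the sense of Proposition \ref{stab}. It follows that
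\[
O_j(\pi)=\{(\gamma,\tau_\gamma):\gamma\text{ is $(a_\pi,g_j)$-optimal}\}
\]
has a closed graph as a function of $\pi$.

Let $E(\pi)$ be the set of $\tilde\pi\in\mathcal K$ such that each $\tilde\pi^j$ is supported in $O_j(\pi)$. It is convex. It is nonempty because $(\gamma,T)\mapsto\gamma(0)$ maps the compact set $O_j(\pi)$ onto $\Omega$, so that $\rho^j$ can be lifted. The graph of $E$ is closed because every point in the support of a weak limit is a limit of points in the supports. The Kakutani--Fan--Glicksberg theorem \cite{Gli} gives $\pi\in E(\pi)$. For this $\pi$, almost surely $t<T$ if and only if $\gamma(t)\in\mathring\Omega$. The projections $\eta^j$ of $\pi^j$ on $\Gamma$ therefore satisfy $a_\eta=a_\pi$.
\end{proof}

\subsection{Uniqueness when only the remaining mass matters}\label{sec:un}

\begin{theorem}\label{unique}
Let $\psi\equiv1$ and suppose that $k(\mu,x)=W(\mu(\Omega))$ for $x\in\Omega$, with $W$ non-increasing. For every exit cost $g$ and every absolutely continuous $\rho_0\in\mathcal P(\Omega)$, there is exactly one equilibrium.
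\end{theorem}

\begin{proof}
Existence follows from Proposition \ref{exist}. Let $\eta_1,\eta_2$ be equilibria. Set $S_j=S_{a_{\eta_j}}$, $\ell(\gamma)=|\gamma(\tau_\gamma)-\gamma(0)|$, and $M_j(s)=\eta_j(\ell>s)$. By Proposition \ref{flat}, $\tau_\gamma=S_j(\ell(\gamma))$ for $\eta_j$-almost every $\gamma$. The mass remaining at time $S_j(s)$ is thus $M_j(s)$, and $S_j'=1/W(M_j)$.

The plans have the same initial distribution, so the formula for the optimal cost gives
\[
\int\bigl[S_1(\ell(\gamma))+g(\gamma(\tau_\gamma))\bigr]\diff(\eta_1-\eta_2)(\gamma)\le0.
\]
Add the same inequality with the indices exchanged. The exit costs cancel, and Fubini's theorem yields
\[
\int_0^\infty\Bigl(\frac1{W(M_1)}-\frac1{W(M_2)}\Bigr)(M_1-M_2)\diff s\le0.
\]
The integrand is nonnegative, so $W(M_1)=W(M_2)$ almost everywhere and $S_1=S_2$. The two equilibria have the same speed, and the last claim of Proposition \ref{flat} gives $\eta_1=\eta_2$.
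\end{proof}

\subsection{Generic non-uniqueness}\label{sec:gen}

We now assume that there is a continuous function $K:\mathcal M_1(\Omega)\times\Omega\times\R^d\to\R^+$, with a jointly continuous gradient in its last variable, such that
\begin{equation}\tag{H3}\label{H3}
k(\nu,x)-k(\mu,x)=-\int_0^1\int_\Omega K\bigl((1-s)\mu+s\nu,x,z\bigr)\diff(\nu-\mu)(z)\diff s
\end{equation}
for $\mu,\nu\in\mathcal M_1(\Omega)$ and $x\in\Omega$. The number $K(\mu,x,z)$ measures how much an agent at $z$ slows down an agent at $x$. We ask that, for all $\mu$ and all $y,z\in\partial\Omega$,
\begin{equation}\tag{H4}\label{H4}
K(\mu,y,y)>0,\qquad K(\mu,y,z)>0\iff K(\mu,z,y)>0.
\end{equation}
Finally, the interaction must distinguish positions:
\begin{equation}\tag{H5}\label{H5}
\begin{gathered}
\text{for each $\rho\in\mathcal P(\Omega)$ there is a connected component $\Sigma$ of $\partial\Omega$}\\
\text{such that $K(\rho,y,z)$ is not of the form $f_1(y)f_2(z)$ on $\Sigma\times\Sigma$.}
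\end{gathered}
\end{equation}

Let $\mathcal D\subset C^1(\partial\Omega)\times L^1(\Omega)$ be the set of pairs $(g,\rho_0)$ such that $g$ satisfies \eqref{H1} and $\rho_0$ is a probability density. It is an open subset of a complete metric space, so its residual subsets are dense.

\begin{theorem}\label{generic}
Let $d\ge2$ and assume \eqref{H2}--\eqref{H5}.
\begin{enumerate}
\item[(a)] For $\psi\equiv1$, the pairs $(g,\rho_0)$ with uncountably many equilibria form a residual subset of $\mathcal D$.
\item[(b)] For each $N\in\mathbb N$ there is a dense open set $\mathcal U_N\subset\mathcal D$ with the following property. For every $(g,\rho_0)\in\mathcal U_N$ there is $\eps>0$ such that the game has at least $N$ equilibria for every $\psi\in\Psi_\eps$.
\end{enumerate}
In both statements the equilibria have pairwise different evolutions $t\mapsto\rho_t^\eta$.
\end{theorem}

Together with Theorem \ref{unique}, this settles the case of \eqref{conv}, for which we take $k_{\max}=V(0)$.

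\begin{theorem}\label{dichotomy}
Let $d\ge2$ and $\psi\equiv1$. Let $k$ be given by \eqref{conv}, where $V\in C^1(\R^+)$, $V>0$, $V'<0$, and $\chi\in C^1(\R^d)$ is even, nonnegative, bounded, and Lipschitz, with $\chi(0)>0$.
\begin{enumerate}
\item[(a)] If $\chi$ is constant on $\Omega-\Omega$, every pair in $\mathcal D$ has exactly one equilibrium.
\item[(b)] Otherwise the conclusions of Theorem \ref{generic} hold. In particular, the pairs with a unique equilibrium are nowhere dense in $\mathcal D$, and a residual set of pairs has uncountably many equilibria.
\end{enumerate}
\end{theorem}

\begin{remark}
Smooth pairs are dense in $\mathcal D$, so each $\mathcal U_N$ contains smooth data. Note also that, for $d\ge2$, \eqref{H5} follows from strict Lasry--Lions monotonicity of $-k$ in the differential form $\iint K(\rho,y,z)\diff\sigma(y)\diff\sigma(z)>0$ for all nonzero signed measures $\sigma$ of zero mass. Indeed, a product kernel vanishes on some such $\sigma$ carried by three points of $\Sigma$.
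\end{remark}

The proofs take the rest of this subsection, where we assume \eqref{H2}--\eqref{H5}. We first find three groups of agents that can coordinate in two ways, in a simplified game with no geometry. We then insert these groups in a thin layer along $\partial\Omega$. They exit so quickly that the rest of the crowd has no time to move.

Below, $\partial_wK$ is the derivative of $K$ in its last variable in the direction $w$.

\begin{lemma}\label{points}
For every $\rho\in\mathcal P(\Omega)$ there are distinct points $y,y'\in\partial\Omega$ and a vector $w$ tangent to $\partial\Omega$ at $y$ such that $K(\rho,y,y')>0$ and
\begin{equation}\label{wronsk}
K(\rho,y,y)\,\partial_wK(\rho,y',y)\ne K(\rho,y',y)\,\partial_wK(\rho,y,y).
\end{equation}
\end{lemma}

\begin{proof}
Note that \eqref{wronsk} implies $y\ne y'$. Suppose that the statement fails, and take $\Sigma$ from \eqref{H5}. For $y'\in\Sigma$, the function $f=K(\rho,y',\cdot)$ satisfies
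\[
\partial_wf(y)=f(y)\,\frac{\partial_wK(\rho,y,y)}{K(\rho,y,y)}
\]
for every $y\in\Sigma$ and every tangent $w$. Where $f(y)>0$, this follows from our supposition and \eqref{H4}. Where $f(y)=0$, it holds because $f\ge0$. Along any piecewise $C^1$ curve in $\Sigma$, all these functions solve the same scalar linear differential equation. Hence on $\Sigma$ they are all multiples of a single function, contrary to \eqref{H5}.
\end{proof}

The simplified game is the following. Fix a measure $\mu$, sites $y_1,y_2,y_3\in\partial\Omega$, and masses $m_1,m_2,m_3$. Group $i$ has mass $m_i$, is located at $y_i$, and must walk a length $\ell_i>0$ before it disappears. The exit times $T_i$ and the speeds $a_i$ solve
\begin{equation}\label{layer}
T_i=S_{a_i}(\ell_i),\qquad a_i(t)=k\Bigl(\mu+\sum_{j:\,T_j>t}m_j\delta_{y_j},\,y_i\Bigr).
\end{equation}
The speeds are constant between exits, so this system has a unique solution, found one exit at a time.

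Suppose that we are given lengths $\ell_i^-<\ell_i^+$. In \emph{scenario} $\theta\in\{1,2\}$, group $i$ walks $\ell_{i,\theta}=\ell_i^+$ if $i\in\{\theta,3\}$, and $\ell_{i,\theta}=\ell_i^-$ otherwise. Let $a_{i,\theta}$ be the resulting speeds. The extra time needed for the long route at site $i$ is
\[
\Delta_{i,\theta}=S_{a_{i,\theta}}(\ell_i^+)-S_{a_{i,\theta}}(\ell_i^-).
\]
The next lemma is the heart of the proof. It says that each of the first two groups finds its long route faster in the scenario where it takes that route itself.

\begin{lemma}\label{toy}
Let $\rho\in\mathcal P(\Omega)$ and $\iota\in(0,1)$. There are distinct sites $y_i\in\partial\Omega$, masses $m_i>0$ with $\sum_im_i<\iota$, and lengths $0<\ell_i^-<\ell_i^+<(1+\iota)\ell_i^-$ such that, for $\mu=(1-\sum_im_i)\rho$,
\begin{equation}\label{reverse}
\Delta_{1,1}<\Delta_{1,2}\qquad\text{and}\qquad\Delta_{2,2}<\Delta_{2,1}.
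\end{equation}
\end{lemma}

\begin{proof}
Take $y,y',w$ from Lemma \ref{points}. Since $K(\rho,y,y')>0$, every small $m_3>0$ satisfies
\[
k\bigl((1-m_3)\rho+m_3\delta_{y'},y\bigr)<k\bigl((1-m_3)\rho,y\bigr).
\]
Fix such an $m_3$, and then $m>0$ so small that, with $\mu=(1-2m-m_3)\rho$,
\[
b':=k(\mu+m_3\delta_{y'},y)<b:=k(\mu+m\delta_y,y).
\]
We may assume that $2m+m_3<\iota$ and that \eqref{wronsk} remains true when $\rho$ is replaced by $\nu=\mu+m\delta_y+m_3\delta_{y'}$. Set $v=k(\nu,y)$.

For $\omega\in\R$, let $q(x)=m[\omega K(\nu,x,y)+\partial_wK(\nu,x,y)]$. One value of $\omega$ gives $q(y)=0$, and then $q(y')\neq0$ by \eqref{wronsk}. Changing the signs of $w$ and $\omega$ if needed, we have $q(y')<0$. Increasing $\omega$ slightly, we obtain $\alpha:=q(y)>0$ and $\beta:=-q(y')>0$ with
\begin{equation}\label{margin}
\frac\alpha v<s\Bigl(\frac1{b'}-\frac1b\Bigr),\qquad\text{where }s=\frac{b'\beta}{2k_{\max}}.
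\end{equation}

For small $h>0$, choose $y_2\in\partial\Omega$ with $y_2=y+hw+o(h)$, and set
\[
y_1=y,\qquad y_3=y',\qquad m_1=m(1-\omega h/2),\qquad m_2=m(1+\omega h/2).
\]
Let $v_{i,\theta}=k(\mu+m_\theta\delta_{y_\theta}+m_3\delta_{y_3},y_i)$. As $h\to0$, we have $v_{i,\theta}\to v$ for $i=1,2$, and \eqref{H3} gives
\begin{equation}\label{speeds}
v_{i,1}-v_{i,2}=\alpha h+o(h)\quad(i=1,2),\qquad v_{3,1}-v_{3,2}=-\beta h+o(h).
\end{equation}
For $t_0>0$, define $\ell_i^-=k(\mu+\sum_jm_j\delta_{y_j},y_i)$ and
\[
\ell_1^+=\ell_1^-+t_0v_{1,2},\qquad\ell_2^+=\ell_2^-+t_0(v_{2,2}+sh),\qquad\ell_3^+=\ell_3^-+t_0v_{3,2}.
\]
In both scenarios the length $\ell_i^-$ is covered at time $1$, when the group on the short route disappears. We restart the clock at that time. All later times are proportional to $t_0$, so we may compute with $t_0=1$.

In scenario 2, the speeds are $v_{i,2}$ until group 3 exits at time $1$. Group 2 then has the length $sh$ left, which it walks at speed $b+o(1)$. Hence
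\[
\Delta_{1,2}=1,\qquad\Delta_{2,2}=1+sh/b+o(h).
\]

In scenario 1, \eqref{speeds} shows that group 1 exits before group 3, at time
\[
\Delta_{1,1}=v_{1,2}/v_{1,1}=1-\alpha h/v+o(h)<\Delta_{1,2}.
\]
Group 3 then has a length at least $\beta h+o(h)$ left, so it stays for a further time at least $\beta h/k_{\max}+o(h)$. An individual on the long route at site 2 has
\[
v_{2,2}+sh-v_{2,1}\Delta_{1,1}=sh+o(h)
\]
left, and walks at speed $b'+o(1)$ while group 3 stays. Since $s/b'<\beta/k_{\max}$, this individual finishes first, and
\[
\Delta_{2,1}=1-\alpha h/v+sh/b'+o(h).
\]
By \eqref{margin}, this exceeds $\Delta_{2,2}$ for small $h$. We fix such an $h$, and then take $t_0$ so small that $\ell_i^+<(1+\iota)\ell_i^-$.
\end{proof}

To return to the actual game, we describe a set of agents that accepts either of two instructions, whatever the other agents do.

\begin{definition}
A \emph{switch} for $(\psi,g,\rho_0)$ consists of disjoint closed balls $B_1,B_2,B_3\subset\mathring\Omega$, sets $E_{i,\theta}\subset\partial\Omega$, and exit costs $g_{i,\theta}$, for $i\in\{1,2,3\}$ and $\theta\in\{1,2\}$, with the following properties.
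\begin{enumerate}
\item[(i)] We have $g_{i,\theta}\ge g$, with equality on $E_{i,\theta}$, and $E_{1,1}\cap E_{1,2}=\emptyset$.
\item[(ii)] Say that a plan $\eta$ for $\rho_0$ \emph{obeys} $\theta$ if, for each $i$, $\eta$-almost every curve starting in $B_i$ is $(a_\eta,g_{i,\theta})$-optimal. If $\eta$ obeys $\theta$, then, for each $i$, every $(a_\eta,g)$-optimal curve starting in $B_i$ exits through $E_{i,\theta}$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{count}
Suppose that $(\psi,g,\rho_0)$ has a finite or countable family of switches, indexed by $I$, whose balls are all disjoint. Then there is a family of equilibria indexed by $\{1,2\}^I$ with pairwise different evolutions $t\mapsto\rho_t^\eta$.
\end{lemma}

\begin{proof}
Let $(\theta_n)\in\{1,2\}^I$. Give the agents in the $i$-th ball of the $n$-th switch the exit cost $g_{i,\theta_n}$ of that switch, and give all other agents the cost $g$. Proposition \ref{exist} provides a plan $\eta$ that obeys $\theta_n$ in the $n$-th switch, for every $n$.

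By (i) and (ii), the costs $g$ and $g_{i,\theta_n}$ give the same optimal value at each point of the corresponding ball. Since $g\le g_{i,\theta_n}$, a curve that is optimal for $g_{i,\theta_n}$ is optimal for $g$. So $\eta$ is an equilibrium. If two sequences differ at $n$, then the optimal curves from the first ball of the $n$-th switch exit through disjoint sets. The two speeds $a_\eta$ are therefore different, and so are the two evolutions.
\end{proof}

\begin{proposition}\label{switch}
Let $\mathcal O\subset\mathcal D$ be open and nonempty, and let $r>0$. There are a nonempty open set $\mathcal O'\subset\mathcal O$, a number $\eps>0$, and balls $B_1,B_2,B_3\subset\{0<\mathbf d<r\}$ such that every pair in $\mathcal O'$ has, for every $\psi\in\Psi_{\eps^2}$, a switch with these balls.
\end{proposition}

\begin{proof}
Fix $(g,\rho)\in\mathcal O$. Choose $\kappa>0$ so small that $\lambda:=\Lip(g)+3\kappa<1/k_{\max}$ and that $\mathcal O$ contains all pairs in $\mathcal D$ whose components are within $2\kappa$ of $g$ and $\rho$.

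Apply Lemma \ref{toy} with a small $\iota<\kappa/2$, and set $\bar a_i=k(\rho,y_i)$. Let $\mathcal A_i$ be the set of Borel functions $a:\R^+\to[k_{\min},k_{\max}]$ with $|1/a-1/\bar a_i|\le\kappa/8$. Since $k$ is uniformly continuous, we can choose $\iota$ so that
\begin{equation}\label{range}
t\mapsto k\Bigl(\mu+\sum_jM_j(t)\delta_{y_j},y_i\Bigr)\quad\text{belongs to $\mathcal A_i$ whenever }0\le M_j\le m_j.
\end{equation}
One more smallness condition on $\iota$, also independent of the sites, appears in Step 1.

\step{Step 1: doors in the tangent plane.} We work at the site $y_i$ and omit the index $i$. Let $\Pi$ be the linear tangent space to $\partial\Omega$, let $\mathbf n$ be the inner unit normal, and let $p\in\Pi$ be the gradient of $g$. Write $p=-|p|u$ with $u\in\Pi$ a unit vector, and set
\[
H=\ell^-\sqrt{1-\bar a^2|p|^2},\qquad z^\pm=\sqrt{(\ell^\pm)^2-H^2}\;u,\qquad D=|z^+-z^-|>0.
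\]
Then $|z^\pm-H\mathbf n|=\ell^\pm$. For $a\in\mathcal A$ and $z\in\Pi$, let
\[
F_a(z)=S_a(|z-H\mathbf n|)+p\cdot z.
\]
This is nonnegative because $|p|<1/k_{\max}$. For the constant speed $\bar a$, the function $F_{\bar a}$ is convex, $\nabla F_{\bar a}(z^-)=0$, and
\[
|\nabla F_{\bar a}(z^+)|=\frac1{\bar a}\sqrt{1-(\ell^-/\ell^+)^2(1-\bar a^2|p|^2)}-|p|\le\frac\kappa8
\]
if $\iota$ is small. Moreover $F_a-F_{\bar a}$ is $\kappa/8$-Lipschitz. Hence
\begin{equation}\label{cone}
F_a(z)\ge F_a(z^\pm)-\tfrac\kappa4|z-z^\pm|\qquad(a\in\mathcal A,\ z\in\Pi).
\end{equation}

Choose constants $c^\pm$ with
\[
c^+-c^-=-\frac12\sum_{\theta=1}^2\bigl[F_{a_\theta}(z^+)-F_{a_\theta}(z^-)\bigr],
\]
both so negative that $f_a^\pm:=F_a(z^\pm)+c^\pm<0$ for all $a\in\mathcal A$. By \eqref{cone}, $|f_a^+-f_a^-|\le\kappa D/2$ for all $a\in\mathcal A$. Let $z_\theta$ be $z^+$ if $i\in\{\theta,3\}$ and $z^-$ otherwise. For $z\in\R^d$, define
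\[
G(z)=\min\{0,\ c^++\kappa|z-z^+|,\ c^-+\kappa|z-z^-|\},\qquad P_\theta(z)=\kappa\bigl(|z-z_\theta|-D/4\bigr)_+.
\]
For $i=3$ we omit the entry with the minus sign from $G$, and from \eqref{lower} below. We claim that
\begin{enumerate}
\item[(A)] for every $a\in\mathcal A$, the only minimizer of $F_a+G+P_\theta$ on $\Pi$ is $z_\theta$;
\item[(B)] for $a=a_\theta$, the only minimizer of $F_a+G$ on $\Pi$ is $z_\theta$.
\end{enumerate}

Indeed, $(F_a+G)(z_\theta)$ is at most the corresponding number $f_a^\pm$, while \eqref{cone} gives
\begin{equation}\label{lower}
(F_a+G)(z)\ge\min\bigl\{0,\ f_a^++\tfrac34\kappa|z-z^+|,\ f_a^-+\tfrac34\kappa|z-z^-|\bigr\}.
\end{equation}
This proves both claims for $i=3$. For $i=1,2$, we have $f^+_{a_\theta}-f^-_{a_\theta}=(\Delta_\theta-\Delta_{3-\theta})/2$. By \eqref{reverse}, this is negative if $\theta=i$ and positive otherwise, which proves (B). If $z'$ denotes the point among $z^\pm$ other than $z_\theta$, then
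\[
\tfrac34\kappa|z-z'|+P_\theta(z)\ge\tfrac34\kappa\bigl(D-D/4\bigr)>\kappa D/2\ge|f_a^+-f_a^-|.
\]
Together with \eqref{lower}, this proves (A).

\step{Step 2: the perturbed data.} For small $\eps>0$, set
\[
B_i=\bar B(y_i+\eps H_i\mathbf n_i,\eps^2),\qquad\rho^\eps=\mu+\sum_im_i\frac{\mathbf 1_{B_i}}{|B_i|},\qquad G^\eps(x)=\sum_i\eps G_i\Bigl(\frac{x-y_i}\eps\Bigr).
\]
The balls are disjoint and lie in $\{0<\mathbf d<r\}$. The terms of $G^\eps$ are nonpositive and have disjoint supports, so $G^\eps$ is $\kappa$-Lipschitz. Let $\mathcal O_\eps$ be the open set of pairs $(\tilde g,\tilde\rho)\in\mathcal O$ with
\[
\sup_{\partial\Omega}|\tilde g-g-G^\eps|<\eps^2,\qquad\Lip(\tilde g)<\Lip(g)+2\kappa,\qquad\|\tilde\rho-\rho^\eps\|_{L^1}<\eps.
\]
For small $\eps$ it is nonempty: take $\tilde\rho=\rho^\eps$ and add a mollification of $G^\eps$ to $g$. Given $(\tilde g,\tilde\rho)\in\mathcal O_\eps$, define
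\[
E_{i,\theta}=\partial\Omega\cap\bar B(y_i+\eps z_{i,\theta},\eps D_i/4),\qquad g_{i,\theta}(x)=\tilde g(x)+\eps P_{i,\theta}\Bigl(\frac{x-y_i}\eps\Bigr).
\]
These costs are $\lambda$-Lipschitz, and property (i) of a switch holds.

It remains to prove (ii) for one small $\eps$, uniformly in the pair and in the weight. Suppose that this is impossible. Then there are $\eps_n\to0$, pairs $(g_n,\rho_n)\in\mathcal O_{\eps_n}$, weights $\psi_n\in\Psi_{\eps_n^2}$, a fixed $\theta$, and plans $\eta_n$ for $\rho_n$ that obey $\theta$ and violate (ii).

\step{Step 3: limit of the speeds.} Let $\nu_{i,n}$ be the image under $\gamma\mapsto\tau_\gamma/\eps_n$ of the restriction of $\eta_n$ to curves starting in $B_i$. By Lemma \ref{basic}(c), these measures have uniformly bounded supports. Along a subsequence they converge to measures $\nu_i$ of mass $m_i$. Set $M_i(t)=\nu_i((t,\infty))$. We claim that, if $t$ is not an atom of any $\nu_i$, then
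\begin{equation}\label{frozen}
\mu^{\eta_n}_{\eps_nt}\rightharpoonup\mu+\sum_jM_j(t)\delta_{y_j}.
\end{equation}

Every curve moves by at most $k_{\max}\eps_nt$ up to time $\eps_nt$. The initial density outside the balls converges in $L^1$ to $\mu$, which does not charge $\partial\Omega$. These agents therefore contribute $\mu$, whatever they do. The agents from $B_j$ stay within $O(\eps_n)$ of $y_j$. They are not counted if $\tau_\gamma\le\eps_nt$. By Lemma \ref{basic}(c), they are counted with weight one if $\tau_\gamma>\eps_nt+C_\lambda\eps_n^2$. This proves \eqref{frozen}.

Consequently, for almost every $t$ and locally uniformly in $z$,
\begin{equation}\label{alim}
a_{\eta_n}(\eps_nt,y_i+\eps_nz)\longrightarrow a_i(t):=k\Bigl(\mu+\sum_jM_j(t)\delta_{y_j},y_i\Bigr),
\end{equation}
and $a_i\in\mathcal A_i$ by \eqref{range}.

\step{Step 4: limit of the optimal curves.} Let $P$ be either $0$ or $P_{i,\theta}$. Let $\gamma_n$ start in $B_i$ and be optimal for the speed $a_{\eta_n}$ and the cost $g_n+\eps_nP((\cdot-y_i)/\eps_n)$. Write its exit time as $\eps_nT_n$ and its exit point as $y_i+\eps_n\xi_n$. The sequence $(T_n,\xi_n)$ is bounded. Let $(T,\xi)$ be a cluster point. Then $\xi\in\Pi_i$, and \eqref{alim} gives $T\ge S_{a_i}(|\xi-H_i\mathbf n_i|)$.

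Given $z\in\Pi_i$, choose $z_n\to z$ with $y_i+\eps_nz_n\in\partial\Omega$. Compare $\gamma_n$ with the segment from $\gamma_n(0)$ to this point, run at full speed, using Lemma \ref{basic}(a). Subtract $g(y_i)$, divide by $\eps_n$, and pass to the limit. We get
\[
T+p_i\cdot\xi+G_i(\xi)+P(\xi)\le(F_{a_i}+G_i+P)(z).
\]
Hence $T=S_{a_i}(|\xi-H_i\mathbf n_i|)$, and $\xi$ minimizes $F_{a_i}+G_i+P$ on $\Pi_i$.

Take first $P=P_{i,\theta}$. By (A), $\xi=z_{i,\theta}$ and $T=S_{a_i}(\ell_{i,\theta})$ for every such sequence of curves. Since $\eta_n$ obeys $\theta$, the measure $\nu_i$ is concentrated at this value of $T$. So the speeds $a_i$ solve \eqref{layer} in scenario $\theta$, and $a_i=a_{i,\theta}$.

Now take $P=0$. By (B), $\xi=z_{i,\theta}$ again. Thus, for large $n$, every $(a_{\eta_n},g_n)$-optimal curve starting in $B_i$ exits through $E_{i,\theta}$. This contradicts the choice of $\eta_n$.
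\end{proof}

\begin{proof}[Proof of Theorem \ref{generic}]
Let $\mathcal V_n$ be the interior of the set of pairs that have, for $\psi\equiv1$, a switch with balls in $\{\mathbf d<1/n\}$. It is dense by Proposition \ref{switch}. The balls of a switch are at positive distance from $\partial\Omega$. A pair in $\bigcap_n\mathcal V_n$ therefore has infinitely many switches with disjoint balls, and Lemma \ref{count} gives (a).

For (b), start from any nonempty open set and apply Proposition \ref{switch} $N$ times. Each time, use the open set just obtained and take $r$ smaller than the distance from the previous balls to $\partial\Omega$. We obtain a nonempty open subset in which all pairs have $N$ switches with disjoint balls, for all weights in some $\Psi_\eps$. Let $\mathcal U_N$ be the union of these subsets, and apply Lemma \ref{count}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{dichotomy}]
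Part (a) is Theorem \ref{unique}. For (b), assumptions \eqref{H2}--\eqref{H4} hold with $K(\mu,x,z)=-V'(\chi*\mu(x))\chi(x-z)$. It remains to check \eqref{H5}.

Let $\Sigma$ be the outer component of $\partial\Omega$. It bounds a compact set $\widehat\Omega\supset\Omega$. If $K(\rho,\cdot,\cdot)$ is a product on $\Sigma\times\Sigma$, then so is $\chi(y-z)$, and thus $\chi(y-z)\chi(z-y)=\chi(0)^2$. Since $\chi$ is even and nonnegative, it is constant on $\Sigma-\Sigma$.

We conclude by showing that $\Omega-\Omega\subset\Sigma-\Sigma$. Let $v\in\Omega-\Omega$ be nonzero. The compact set $\widehat\Omega\cap(\widehat\Omega-v)$ is nonempty, and its boundary points lie in $\Sigma$ or in $\Sigma-v$. Replacing $v$ by $-v$ if needed, we find that $\Sigma+v$ meets $\widehat\Omega$. It also meets the complement of $\widehat\Omega$, as one sees by maximizing $z\cdot v$ over $\Sigma$. Being connected, it meets $\Sigma$.
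\end{proof}

\subsection{Ranked equilibria in the minimal-time game}\label{sec:rank}

We now take $g=0$ and use a different mechanism. Two groups of equal mass that travel close together slow each other down indefinitely. A very light group arriving from behind slows the rear one more than the front one. This separates them and speeds up everybody.

\begin{theorem}\label{ranked}
Let $d\ge1$ and let $V\in C^1(\R^+)$ satisfy $V>0$ and $V'<0$. Let $\chi\in C^1(\R^d)$ be radial and non-increasing in $|x|$, with $\chi(0)>0$ and
\[
|\chi(x)|+|\nabla\chi(x)|\le C(1+|x|)^{-d-1}.
\]
Let $\zeta:\R^+\to[0,1]$ be continuous and equal to $1$ outside a bounded set, and let $1\le\Lambda<\sup_{s>0}V(s)/V(2s)$.

Then there are $M>0$, a spherical shell $\Omega$ (an interval if $d=1$), and a probability density $\rho_0\in C_c^\infty(\mathring\Omega)$ with the following property. The game with $g=0$, $\psi=\zeta\circ\mathbf d$, and $k(\mu,x)=V(M\chi*\mu(x))$ has two equilibria $\eta_1,\eta_2$ such that
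\[
\tau_{\gamma_1}>\Lambda\,\tau_{\gamma_2}\qquad\text{for $\eta_1$-almost every $\gamma_1$ and $\eta_2$-almost every $\gamma_2$.}
\]
\end{theorem}

The number $M$ is the total mass of the crowd before normalization.

\begin{proof}
Let $\phi(s)=\int_{\R^{d-1}}\chi(s,x')\diff x'$, with $\phi=\chi$ if $d=1$. This function is even, Lipschitz, integrable, and non-increasing on $\R^+$, and $\phi(0)>0$. Choose $b,r_0>0$ such that $0<\phi(r_0)<\phi(0)$ and
\[
v_1:=V\bigl(b\phi(0)+b\phi(r_0)\bigr),\qquad v_2:=V(b\phi(0))
\]
satisfy $v_2/v_1>\Lambda$. Set $v_0=V(0)$ and $v_{\min}=V(4b\phi(0))$. Below, $c,C>0$ and the constants in $O(\cdot)$ depend only on $V,\phi,b,r_0$. We fix a small $\eps>0$ and then a large $T$. The notation $o(1)$ refers to $T\to\infty$.

\step{Step 1: three particles on a line.} Take the masses $m_0=\eps^2\le b/2$ and $m_1=m_2=b$, with initial positions $x_0=-\eps T$, $x_1=0$, and $x_2=r_0$. Let $n_i=\sum_jm_j\phi(x_i-x_j)$. Particles 1 and 2 solve $x_i'=V(n_i)$. Particle 0 solves $x_0'=-V(n_0)$ in scenario 1 and $x_0'=V(n_0)$ in scenario 2.

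Particles moving in the same direction solve the same scalar Lipschitz equation. So the gaps $q=x_1-x_0$ and $r=x_2-x_1$ stay positive, and
\begin{equation}\label{gaps}
\begin{aligned}
n_1-n_2&=m_0[\phi(q)-\phi(q+r)]\ge0,\\
n_1-n_0&=(b-m_0)[\phi(0)-\phi(q)]+b[\phi(r)-\phi(q+r)]\ge0.
\end{aligned}
\end{equation}
Set $\tilde v=V(m_0\phi(0))=v_0-O(\eps^2)$, and consider the interval
\[
I=[-\eps T-\tilde v(1-\eps^2)T,\ v_1T].
\]

In scenario 1 we have $q(t)\ge\eps T+2v_{\min}t$, so $\int_0^\infty\phi(q)\diff t=o(1)$. By \eqref{gaps}, $r=r_0+o(1)$ uniformly in time. Hence particles 1 and 2 have velocity $v_1+o(1)$, and particle 0 has velocity $-\tilde v+o(1)$. Let $t_1=(1-\eps^2-\eps^3)T$. At this time, particle 0 is at distance $(\tilde v\eps^3+o(1))T$ from the left end of $I$. The other two are at distance $(v_1\eps^2+v_1\eps^3+o(1))T$ from the right end.

In scenario 2, \eqref{gaps} shows that $q$ is non-increasing and $r$ is non-decreasing. Fix $q_0>0$ with $\phi(r_0)<\phi(q_0)<\phi(0)$. We have $q'\le-c$ as long as $q\ge q_0$, so $q\le q_0$ after a time $C\eps T$. From then on,
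\[
r'\ge c\,m_0[\phi(q_0)-\phi(r_0)].
\]
After a further time $\eps T$, we thus have $\phi(r)=o(1)$, and particles 1 and 2 have velocity $v_2+O(\eps^2)+o(1)$. It follows that $x_i(t)=v_2t+O(\eps T)$ for all three particles and all $t\le T$. We can therefore choose $t_2=(v_1/v_2-O(\eps))T$ such that, at time $t_2$, all three particles lie in $I$ at a distance between $\eps T$ and $C\eps T$ from its right end.

Fix $T$ so large that, in scenario $\theta$ and up to time $t_\theta$, all points within distance $1$ of a particle lie in the interior of $I$, in the region where $\zeta(\operatorname{dist}(\cdot,\partial I))=1$.

\step{Step 2: smooth crowds in a shell.} If $d\ge2$, let $\Omega=\{x:|x|-R\in I\}$ with $R$ large, use the coordinate $s=|x|-R$, and set $M=(2b+m_0)|\partial B(0,R)|$. If $d=1$, let $\Omega=I$, $s=x$, and $M=2b+m_0$, and ignore the references to $R$ and to rotations.

Let $\mu$ be a rotation-invariant measure whose image under $s$ is $\bar\mu$. At a point of coordinate $s$,
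\[
M\chi*\mu=(2b+m_0)\int_I\phi_R(s,s')\diff\bar\mu(s'),
\]
where $\phi_R(s,s')$ is $|\partial B(0,R)|$ times the mean of $\chi((R+s)u-\cdot)$ over the sphere of radius $R+s'$, for any unit vector $u$. Large spheres converge locally to hyperplanes, and the decay of $\chi$ controls the tails. Hence $\phi_R(s,s')\to\phi(s-s')$ uniformly on $I\times I$ as $R\to\infty$. For large $R$, all speeds generated by invariant measures thus lie in $[v_{\min},v_0]$ on $\Omega$.

Let $\rho_0$ be smooth and invariant, made of three groups. Group $i$ has mass $m_i/(2b+m_0)$ and is supported in $\{|s-x_i(0)|<\sigma\}$, with $\sigma$ small. For each $\theta$ there is an invariant plan $\eta_\theta$ in which the agents of group $i$ move radially at the full speed $a_{\eta_\theta}$, in the direction of particle $i$, until they exit. To see this, repeat the proof of Proposition \ref{exist} with invariant measures, replacing optimal curves by these radial curves. The curves and their exit times depend continuously on the speed and on the initial point, which is all that the proof uses.

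Let $\mathcal E(t)$ be the largest difference between the coordinate $s$ of an agent and the position of its particle. As long as $t\le t_\theta$ and $\mathcal E\le1$, all agents have weight one, and
\[
\mathcal E(t)\le\sigma+Ct\sup_{s,s'\in I}|\phi_R(s,s')-\phi(s-s')|+C\int_0^t\mathcal E.
\]
By Gronwall's inequality, $\mathcal E<1$ on $[0,t_\theta]$ if $R$ is large and $\sigma$ is small.

\step{Step 3: optimality.} The speed $a_{\eta_\theta}$ is radial. By comparison for scalar differential equations, no admissible curve exits sooner than the better of the two radial curves run at full speed. So it suffices to compare each agent's direction with the opposite one. After time $t_\theta$ we use only the bounds $v_{\min}\le a_{\eta_\theta}\le v_0$.

In scenario 1, group 0 exits by time $t_1+C\eps^3T$. An agent of this group going the other way could not overtake group 1, and would exit after $t_1+c\eps^2T$. Groups 1 and 2 exit by time $(1+C\eps^2)T$. Going the other way, they would need at least
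\[
\bigl(\eps T+\tilde v(1-\eps^2)T-1\bigr)/v_0\ge(1+\eps/v_0-C\eps^2)T.
\]
In scenario 2, all agents exit by time $(v_1/v_2+C\eps)T$. Going the other way, they would need at least $(1-C\eps^2)T$, and $v_1/v_2<1$.

For small $\eps$, both plans are therefore equilibria. All exit times under $\eta_1$ exceed $t_1\ge(1-2\eps^2)T$, and this is larger than $\Lambda(v_1/v_2+C\eps)T$ for small $\eps$.
\end{proof}

\begin{remark}
Suppose that $\partial\Omega$, $V$, $\chi$, $g$, and $\psi$ are smooth, that $k$ is given by \eqref{conv}, and that $\psi$ and $\nabla\psi$ vanish on $\partial\Omega$. By \cite[Proposition 4.11 and Theorem 4.12]{DM}, every equilibrium and its value function then solve the MFG system, which couples a continuity equation with a Hamilton--Jacobi equation. Theorems \ref{generic}(b) and \ref{ranked} thus give several solutions of this system with the same smooth data.
\end{remark}

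\begin{remark}
The perturbations in Proposition \ref{switch} are small in $C^1\times L^1$, but not in $C^2\times L^p$ for any $p>1$. We make no claim of genericity in finer topologies. In Theorem \ref{ranked}, the domain and the total mass are chosen by the construction. We do not know whether non-uniqueness occurs with $g=0$ in every prescribed domain.
\end{remark}

\begin{thebibliography}{99}

\bibitem{BF} M.~Bardi and M.~Fischer. On non-uniqueness and uniqueness of solutions in finite-horizon mean field games. \emph{ESAIM Control Optim. Calc. Var.}, 25, 2019.

\bibitem{BN} A.~Bressan and K.~T. Nguyen. Generic properties of first order mean field games. arXiv:2210.14643, 2022.

\bibitem{CC} P.~Cannarsa and R.~Capuani. Existence and uniqueness for mean field games with state constraints. In \emph{PDE Models for Multi-Agent Phenomena}. Springer, 2018.

\bibitem{DMS} R.~Ducasse, G.~Mazanti, and F.~Santambrogio. Second order local minimal-time mean field games. \emph{NoDEA Nonlinear Differential Equations Appl.}, 29, 2022.

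\bibitem{DM} S.~Dweik and G.~Mazanti. Sharp semi-concavity in a non-autonomous control problem and $L^p$ estimates in an optimal-exit MFG. \emph{NoDEA Nonlinear Differential Equations Appl.}, 27, 2020. Statement numbers refer to the arXiv version.

\bibitem{Fos} M.~Fosgerau. Congestion in the bathtub. \emph{Economics of Transportation}, 4, 2015.

\bibitem{Gli} I.~L. Glicksberg. A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points. \emph{Proc. Amer. Math. Soc.}, 3:170--174, 1952.

\bibitem{GM} P.~J. Graber and A.~R. M\'esz\'aros. On monotonicity conditions for mean field games. \emph{J. Funct. Anal.}, 285, 2023.

\bibitem{HMC} M.~Huang, R.~P. Malham\'e, and P.~E. Caines. Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle. \emph{Commun. Inf. Syst.}, 6, 2006.

\bibitem{Iryo} T.~Iryo. Multiple equilibria in a dynamic traffic network. \emph{Transportation Res. Part B}, 45, 2011.

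\bibitem{Jin} W.-L. Jin. Generalized bathtub model of network trip flows. \emph{Transportation Res. Part B}, 136, 2020.

\bibitem{LL} J.-M. Lasry and P.-L. Lions. Mean field games. \emph{Jpn. J. Math.}, 2:229--260, 2007.

\bibitem{Maz} G.~Mazanti. A note on existence and asymptotic behavior of Lagrangian equilibria for first-order optimal-exit mean field games. arXiv:2410.06073, 2024.

\bibitem{MS} G.~Mazanti and F.~Santambrogio. Minimal-time mean field games. \emph{Math. Models Methods Appl. Sci.}, 29:1413--1464, 2019.

\bibitem{Mil} I.~Milchtaich. Topological conditions for uniqueness of equilibrium in networks. \emph{Math. Oper. Res.}, 30:225--244, 2005.

\bibitem{MoS} R.~Mounce and M.~Smith. Uniqueness of equilibrium in steady state and dynamic traffic networks. In \emph{Transportation and Traffic Theory 2007}. Elsevier, 2007.

\bibitem{SM1} S.~Sadeghi Arjmand and G.~Mazanti. Multipopulation minimal-time mean field games. \emph{SIAM J. Control Optim.}, 60, 2022.

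\bibitem{SM2} S.~Sadeghi Arjmand and G.~Mazanti. Nonsmooth mean field games with state constraints. \emph{ESAIM Control Optim. Calc. Var.}, 28, 2022.

\end{thebibliography}

\end{document}
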